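\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\bz}{\bar z}

\begin{document}

\title{An ellipsoid method for cuts that may point the wrong way}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We seek a point of a convex body in $[-R,R]^n$ that contains a cube of half-side $r$. The separation oracle accepts only points of the body, but it reverses each cut with probability up to $p<1/2$, and it may replace $C$ of its answers by arbitrary cuts. With $\theta=1-2p$ given, a randomized variant of the ellipsoid method succeeds with probability $1-\delta$ in
\[
O\big(n\theta^{-2}\ln(2R/(r\delta))+n\theta^{-1}C\big)
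\]
iterations. Each makes at most one query and takes $O(n^2)$ amortized real arithmetic operations. The method rests on steps that decrease the weight of a cut without moving the center. If $R/r$ is large enough, $\delta\le1/4$, and either $\delta$ is fixed or $p\ge1/4$, the number of queries is optimal to within a constant factor.
\end{abstract}

\section{Introduction}

The ellipsoid method of Yudin and Nemirovski \cite{yn} and Shor \cite{shor} carries bisection from the line to $n$ dimensions at a cost of $O(n^2)$ operations per step. It needs of the order of $n^2$ cuts for each bit of accuracy. Vaidya \cite{vaidya} brought this down to order $n$ with more expensive steps, and Lee, Sidford, and Wong \cite{lsw} and Jiang, Lee, Song, and Wong \cite{jlsw} brought the cost of those steps back to $O(n^2)$ by randomized techniques. Obozov and Gasnikov \cite{og} have recently done so deterministically, with the help of fast matrix multiplication. All of these analyses rely on the cuts being valid, or nearly so. A single cut that points the wrong way can discard the solution for good.

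On the line, this weakness was repaired long ago. Horstein \cite{horstein} and Burnashev and Zigangirov \cite{bz} treated comparisons that are reversed at random, and Rivest et al.\ \cite{rivest} treated a bounded number of lies. In higher dimensions the obvious remedy, repeating the question and taking a vote, is not available, because the oracle may choose a different hyperplane every time. One can keep a posterior density in place of a localizing set, but such a density need not be log-concave, and its center is then hard to use.

The closest results that we know come from learning theory. Liu, Paes Leme, and Schneider \cite{lps} allow random reversals in the problem of guessing the values of an unknown linear function, and Paes Leme, Podimata, and Schneider \cite{pps} give an optimal bound on the number of bad guesses under lies. We know of no polynomial-time implementation of either method. A second algorithm in \cite{pps} does run in polynomial time and minimizes convex functions from corrupted subgradients, with an error that decays like $(\ln T)/T$ in $T$ steps rather than geometrically. Halfspaces can be learned in polynomial time from randomly reversed labels, either by averaging over large samples from a fixed distribution \cite{bfkv} or online, with bounds polynomial in the reciprocal of the margin \cite{dktz}.

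Our starting point is the recent paper of Todd \cite{todd}. He writes the ellipsoid as a weighted sum of quadratic inequalities, as in Burrell and Todd \cite{bt}, and allows a weight to be decreased, or dropped to zero, when that reduces the volume. These steps roughly halved his iteration counts, but they did not improve the worst-case bound, and the counts stayed far from the linear growth in $n$ that he was seeking. Still, a method that can decrease a weight is a method that can take back a cut, and this suggests that such steps have another use.

Here we show that they lead to an optimal method for unreliable cuts. Suppose the target lies in $[-R,R]^n$ and contains a cube of half-side $r$. Suppose also that each cut is reversed with probability at most $p=(1-\theta)/2$, with $\theta>0$ known, and that $C$ further answers are arbitrary cuts. Then
\begin{equation}\label{eq:main}
O\left(\frac{n}{\theta^2}\Big(1+\ln\frac Rr+\ln\frac1\delta\Big)+\frac{nC}{\theta}\right)
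\end{equation}
iterations suffice with probability $1-\delta$, at an amortized cost of $O(n^2)$ real operations each, however small $\theta$ is. For large $R/r$ and $\delta\le1/4$ we prove that every term is necessary (the term in $\delta$ when $p\ge1/4$). In that range, searching in $n$ dimensions takes $n$ times as many queries as searching on a line, up to a constant factor, at every level of noise, corruption, and confidence. For $p=0$ the method is deterministic and uses only elementary linear algebra.

We borrow several ingredients. The move of the center is that of the second-order perceptron \cite{ccg}. Our measure of error is an asymmetric piecewise-linear loss of the kind used against label noise in \cite{bylander,dktz}. The alternation of a basic procedure with a change of coordinates is familiar from rescaling algorithms \cite{dv}. Retaining the linear part of a deleted cut is also a feature of \cite{og}.

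Section \ref{sec:rep} describes the oracle and the representation, and Section \ref{sec:steps} gives the algorithm. We analyze it with two potential functions in Section \ref{sec:pot}. Section \ref{sec:point} treats a target that is a single point, with applications to convex minimization and to linear equations. The lower bounds are in Section \ref{sec:lower}.

\section{Unreliable cuts and the ellipsoid representation}\label{sec:rep}

Let $K\subseteq[-R,R]^n$ be a compact convex set of positive volume. A vector $g\ne0$ is {\em valid} at $y$ if $g^T(y'-y)\le0$ for all $y'\in K$. The oracle answers a query $y\in\R^n$ in three stages.
\begin{itemize}
\item[(i)] If $y\in K$, it accepts $y$. Otherwise it chooses a valid $g$.
\item[(ii)] Any such $g$ is replaced by $-g$ with probability at most $p$, conditional on $g$ and on all that went before. We call the result of the first two stages the {\em honest} answer.
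\item[(iii)] Having seen the honest answer, the oracle may {\em corrupt} it, that is, deliver any nonzero vector in its place. It does so at most $C$ times in all.
\end{itemize}
The oracle may be randomized. It knows $K$, the algorithm, and the entire past, but not the outcomes of coins that the algorithm has yet to toss. We set
\[
\theta:=1-2p\in(0,1],\qquad N:=n+1.
\]
We count arithmetic operations, comparisons, and square roots on real numbers, and tosses of a biased coin. The $j$th coordinate vector is $e_j$, and $e$ is the vector of ones.

We homogenize, as in Freund and Vera \cite{fv}, and identify $y$ with $(y,1)\in\R^N$. The cut given by $g$ at $y$ becomes
\[
a^Tz\le0,\qquad a:=(g,\,-g^Ty).
\]
The algorithm maintains a center $\bz=(w,\eta)\in\R^N$. If $\eta\ne0$ it queries $y=w/\eta$, and then $a^T\bz=0$, whatever the answer and whatever the sign of $\eta$. If $\eta=0$ it makes no query and takes $a=-e_N$. This cut also passes through $\bz$, and it holds throughout $K\times\{1\}$.

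For homogeneous slabs $l_j\le a_j^Tz\le0$ with weights $d_j$, the Burrell--Todd inequality $\sum_jd_j(a_j^Tz-l_j)(a_j^Tz)\le0$ can be written
\[
(z-\bz)^TH(z-\bz)\le f,\qquad H=\sum_jd_ja_ja_j^T,\qquad f=\bz^TH\bz .
\]
We keep $H$, $\bz$, and $f$, and absorb the weights into the vectors. Thus we store a list $L$ of vectors in $\R^N$, and put
\[
H:=\sum_{v\in L}vv^T,\qquad B:=H^{-1},\qquad f:=\bz^TH\bz .
\]
The list consists of $N$ linearly independent {\em frame vectors} and a varying number of {\em cuts}. Let $\rho_v:=6$ for a frame vector and $\rho_v:=1$ for a cut.

With false cuts we cannot ask this ellipsoid to contain the target. We work instead with the function
\begin{equation}\label{eq:phi}
\Phi(z):=\sum_{v\in L}\Big(\rho_v|v^Tz|-(v^T\bz)(v^Tz)\Big)
=\sum_{v\in L}\rho_v|v^Tz|-\bz^THz .
\end{equation}
We shall keep $\Phi$ small on $K\times\{1\}$ while the volume of $\{z:\Phi(z)\le1\}$ shrinks. A false cut raises $\Phi$ on the target, but only by a bounded factor.

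\section{Add, decrease, and drop steps}\label{sec:steps}

The iterations are grouped into {\em cycles}. A cycle starts from a nonsingular matrix $F=[b_1,\dots,b_N]$, its {\em frame}, by setting
\[
L:=\{b_1/6,\dots,b_N/6\},\qquad \bz:=0 .
\]
At that moment $\Phi(z)=\|F^Tz\|_1$. The first frame is
\[
F_0:=\mathrm{Diag}\big(1/(nR),\dots,1/(nR),1\big),
\]
so that initially $\Phi(y,1)\le2$ on $[-R,R]^n$. An iteration proceeds as follows, with $B$ always referring to the current list.

\begin{enumerate}
\item ({\em Cut}) Obtain $a$ as in Section \ref{sec:rep}, stopping if the query is accepted. Set
\[
c:=\frac{a}{4\,(a^TBa)^{1/2}} .
\]
\item ({\em Add}) Toss a coin $\chi\in\{0,1\}$ with $\Pr(\chi=1)=\theta^2$. If $\chi=1$, add $c$ to $L$ as a cut.
\item ({\em Move}) Replace $\bz$ by $\bz-\theta Bc$.
\item ({\em Drop and decrease}) Delete every cut $v$ with $|v^T\bz|>1/2$. Replace every frame vector $v$ with $|v^T\bz|>3$ by $v/2$. Leave $\bz$ where it is.
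\item ({\em Restart}) If $1000N$ cuts have been added in this cycle, delete a vector with the least value of $v^TBv$, and repeat until $N$ vectors $v_1,\dots,v_N$ remain. Start a new cycle with the frame $[v_1/2,\dots,v_N/2]$.
\end{enumerate}

Proposition 3 of \cite{todd} increases a weight without moving the center, by adding a square that vanishes there. Step 4 does the reverse: it subtracts a multiple of $(v^T(z-\bz))^2$ from the quadratic. Such a step does not reduce any volume. Its purpose is to keep each term of (\ref{eq:phi}) nonnegative. Because it reduces $f$ by a definite amount, while a move increases $f$ only slightly, it cannot occur often.

\begin{proposition}\label{pr:steps}
At the start of each iteration, and at the end of Step 4, $H$ is positive definite and
\begin{equation}\label{eq:inv}
|v^T\bz|\le\rho_v/2\quad\mbox{for all }v\in L .
\end{equation}
Moreover, for every $z\in\R^N$:
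\begin{itemize}
\item[(a)] At these times $\Phi(z)\ge\frac12\sum_{v\in L}|v^Tz|\ge\frac12(z^THz)^{1/2}$. Hence the vector of Step 1 satisfies $|c^Tz|\le\Phi(z)/2$.
\item[(b)] The function $\Phi_+$ at the end of an iteration satisfies
\[
\Phi_+(z)\le\Phi(z)+\theta c^Tz+\chi|c^Tz| .
\]
\item[(c)] If Step 4 drops $k_1$ cuts and makes $k_2$ halvings in the first $s$ iterations of a cycle, then $k_1+27k_2\le\theta^2s/4$.
\end{itemize}
\end{proposition}

\begin{proof}
Within a cycle the frame vectors remain a basis, so $H$ is positive definite. We check in Lemma \ref{lm:select} below that Step 5 again produces a basis. Condition (\ref{eq:inv}) holds at the start of a cycle, where $\bz=0$. Whenever it holds, the term of (\ref{eq:phi}) indexed by $v$ is at least $\frac12\rho_v|v^Tz|$. This gives the first part of (a). The second follows from the Cauchy--Schwarz inequality and $c^TBc=1/16$.

We now follow one iteration. Since $c^T\bz=0$, Step 2 preserves (\ref{eq:inv}), leaves $f$ unchanged, and adds $\chi|c^Tz|$ to $\Phi(z)$. Afterwards $c^TBc\le1/16$.

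Step 3 adds $\theta c^TBHz=\theta c^Tz$ to $\Phi(z)$, and it adds
\[
-2\theta c^T\bz+\theta^2c^TBc\le\theta^2/16
\]
to $f$. Every $v\in L$ has $v^TBv\le1$, so $v^T\bz$ changes by at most $1/4$.

In Step 4, write $t:=v^T\bz$. A dropped cut has $1/2<|t|\le3/4$. Its term in (\ref{eq:phi}) is nonnegative, so $\Phi$ does not increase, and $f$ falls by $t^2>1/4$. A halved frame vector has $3<|t|\le13/4$. Then $\Phi(z)$ falls by
\[
3|v^Tz|-\tfrac34\,t\,v^Tz\ge0,
\]
and $f$ falls by $\frac34t^2>27/4$. The new vector has $|v^T\bz|\le13/8$. Thus (\ref{eq:inv}) is restored.

After Step 5, $\Phi(z)=\frac12\sum_i|v_i^Tz|$, which by (a) is at most its previous value. This proves (b). Finally, $f$ is zero at the start of a cycle and is never negative, so $k_1/4+27k_2/4\le\theta^2s/16$, which is (c).
\end{proof}

Step 5 is the greedy deletion used in subset selection; see \cite{dhm}.

\begin{lemma}\label{lm:select}
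If Step 5 starts with matrix $H$, it ends with vectors satisfying
\[
\det[v_1,\dots,v_N]^2\ge(1001\exp(1))^{-N}\det H .
\]
\end{lemma}

\begin{proof}
When $k>N$ vectors remain, the numbers $v^TBv$ sum to $N$, so the least is at most $N/k$. Deleting that vector multiplies the determinant by $1-v^TBv\ge(k-N)/k>0$. There are at most $1001N$ vectors to begin with, so the product of these factors is at least $\binom{1001N}{N}^{-1}\ge(1001\exp(1))^{-N}$.
\end{proof}

We can already count the work. The list never has more than $1001N$ members. We maintain $B$ by the rank-one update formula, so Steps 1--3 and the tests of Step 4 take $O(N^2)$ operations. So does each drop or halving, and by Proposition \ref{pr:steps}(c) there are at most $T/4$ of these in $T$ iterations. In Step 5, the numbers $v^TBv$ are computed once in $O(N^3)$ operations and updated in $O(N^2)$ operations after each deletion. A restart therefore costs $O(N^3)$, and it occurs at most once in $1000N$ iterations. Hence the first $T$ iterations take $O(n^2T)$ operations and $O(n^2)$ storage.

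\section{Two potential functions}\label{sec:pot}

The first potential is the determinant of the frame, which grows whatever the oracle says. The second is the value of $\Phi$ on the target, which does not grow in expectation as long as the answers are honest.

\subsection{The determinant}

A dropped cut may carry nearly all of $H$ in some direction, so we cannot bound the loss in $\det H$ at a single drop. We avoid the difficulty by ignoring, from the outset, all cuts that are going to be dropped.

\begin{proposition}\label{pr:det}
If a cycle of $s$ iterations leads from the frame $F$ to the frame $F'$, then
\[
\ln|\det F'|-\ln|\det F|\ge\frac{3000N-\theta^2s}{128}.
\]
\end{proposition}

\begin{proof}
Call a cut {\em lasting} if it is added in this cycle and is never dropped in Step 4. At each moment, let $H^\circ$ be the sum of $vv^T$ over the current frame vectors and the lasting cuts added so far. Then $0\prec H^\circ\preceq H$, with $H^\circ=H$ both at the start of the cycle and just before the restart.

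Only two kinds of step change $H^\circ$. Adding a lasting cut $c$ multiplies its determinant by
\[
1+c^T(H^\circ)^{-1}c\ge1+c^TBc=17/16 .
\]
Halving a frame vector $v$ multiplies it by $1-\frac34v^T(H^\circ)^{-1}v\ge1/4$. With $k_1$ and $k_2$ as in Proposition \ref{pr:steps}(c), the increase in $\ln\det H$ from the start of the cycle until just before the restart is therefore at least
\[
(1000N-k_1)\ln\tfrac{17}{16}-k_2\ln4\;\ge\;60.6N-\frac{k_1+27k_2}{16}\;\ge\;60.6N-\frac{\theta^2s}{64}.
\]
Initially $\det H=36^{-N}(\det F)^2$. At the end, Lemma \ref{lm:select} gives $(\det F')^2\ge(4004\exp(1))^{-N}\det H$. These two conversions cost $N(1+\ln144144)<12.9N$, and $60.6-12.9>3000/64$. Dividing by two gives the result.
\end{proof}

For $0<\delta\le1$ and $V\ge1$, define
\begin{equation}\label{eq:T}
X:=\frac4\delta\exp(2\theta C),\qquad
T(V):=\left\lceil\frac{256}{\theta^2}\Big(\ln V+N\big(\ln\tfrac1\delta+2\theta C+27\big)\Big)\right\rceil .
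\end{equation}
We may imagine the coins tossed in advance and revealed one at a time. Call them {\em typical} if at least $\theta^2T(V)/2$ of the first $T(V)$ come up 1. By the Chernoff bound, they fail to be typical with probability at most $\exp(-\theta^2T(V)/8)\le\delta/2$.

\begin{lemma}\label{lm:vol}
Suppose the coins are typical and $T(V)$ iterations have been completed. If $F$ is the frame of the current cycle, then
\[
K':=\{y\in\R^n:\|F^T(y,1)\|_1\le2X\}
\]
has volume less than $(2R)^n/(2V)$.
\end{lemma}

\begin{proof}
Write $T:=T(V)$. At least $\theta^2T/(2000N)-1$ cycles are complete, and their lengths sum to at most $T$. By Proposition \ref{pr:det},
\begin{equation}\label{eq:low}
\ln\frac{|\det F|}{\det F_0}\ge\frac{\frac32\theta^2T-3000N-\theta^2T}{128}\ge\frac{\theta^2T}{256}-23.5N .
\end{equation}
The pyramid $\{\lambda(y,1):0\le\lambda\le1,\ y\in K'\}$ has volume $\vol(K')/N$. It lies in the cross-polytope $\{z:\|F^Tz\|_1\le2X\}$, whose volume is $(4X)^N/(N!\,|\det F|)$. If the lemma were false, we would have
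\[
\frac{|\det F|}{\det F_0}\le\frac{(4X)^N}{n!}\cdot\frac{2V}{(2R)^n}\cdot(nR)^n\le V(8X)^N,
\]
using $n^n/n!\le4^n$. The logarithm of the right-hand side is less than $\ln V+N(\ln\frac1\delta+2\theta C+3.5)$. Together with (\ref{eq:low}), this contradicts (\ref{eq:T}).
\end{proof}

\subsection{The penalty on the target}

Let $\Phi_t$ denote $\Phi$ after $t$ iterations, and let $C_t$ be the number of answers corrupted by then. Both stay fixed once the algorithm stops.

\begin{proposition}\label{pr:mart}
For each $z\in K\times\{1\}$, the sequence $\exp(-2\theta C_t)\,\Phi_t(z)$ is a nonnegative supermartingale.
\end{proposition}

\begin{proof}
Fix the history up to the start of an iteration. For a vector $c$ that could arise in Step 1, put
\[
h(c):=\Phi(z)+\theta c^Tz+\theta^2|c^Tz| ,
\]
and let $c=0$ stand for an acceptance. By Proposition \ref{pr:steps}(b), once the answer has been delivered, the expectation of $\Phi_+(z)$ over the coin is at most $h(c)$. By Proposition \ref{pr:steps}(a),
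\[
\exp(-\theta)\Phi(z)\le(1-\theta/2)\Phi(z)\le h(c)\le(1+\theta)\Phi(z)\le\exp(\theta)\Phi(z).
\]
Let $\hat c$ be the vector that the honest answer would give. If the answer is not corrupted, $h(c)=h(\hat c)$. If it is, the last display gives $\exp(-2\theta)h(c)\le h(\hat c)$. It therefore suffices to show that $\E\,h(\hat c)\le\Phi(z)$.

This is clear for an acceptance. Otherwise, condition on the valid vector chosen, and let $c_0$ be its scaled form, so that $c_0^Tz\le0$. The scaling does not depend on the sign, so $\hat c=\pm c_0$, and the minus sign has probability at most $p$. (When $\eta=0$ it has probability zero.) Hence $\E\,\hat c^Tz\le-\theta|c_0^Tz|$, and
\[
\E\,h(\hat c)\le\Phi(z)-\theta^2|c_0^Tz|+\theta^2|c_0^Tz|=\Phi(z).
\]
\end{proof}

The last line explains the coin. A move lowers the penalty on the target by $\theta^2|c^Tz|$ on average, which pays for storing one cut in every $\theta^{-2}$. This is why neither the length of the list nor the cost of an iteration depends on the noise.

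\begin{theorem}\label{th:main}
Let $V:=(2R)^n/\vol(K)$ and $0<\delta<1$. Against any oracle satisfying (i)--(iii), with probability at least $1-\delta$ the algorithm finds a point of $K$ within
\[
T(V)=\left\lceil\frac{256}{\theta^2}\Big(\ln V+N\ln\frac1\delta+27N\Big)+\frac{512\,NC}{\theta}\right\rceil
\]
iterations and $O(n^2T(V))$ operations. If $p=0$, the algorithm is deterministic, and the bound always holds with the term $N\ln\frac1\delta$ omitted.
\end{theorem}

\begin{proof}
Let $X_t$ be the average of $\Phi_t(y,1)$ over $y\in K$. By Proposition \ref{pr:mart} and Fubini's theorem, $\exp(-2\theta C_t)X_t$ is a nonnegative supermartingale, and $X_0\le2$. The maximal inequality for such sequences shows that it ever exceeds $4/\delta$ with probability at most $\delta/2$. So with probability at least $1-\delta$, the coins are typical and $X_t\le X$ for all $t$.

Suppose this happens and yet $T(V)$ iterations are completed. At the start of the current cycle, $\Phi(z)$ was $\|F^Tz\|_1$. By Markov's inequality, $\|F^T(y,1)\|_1\le2X$ on at least half of $K$, a set of volume at least $(2R)^n/(2V)$. This contradicts Lemma \ref{lm:vol}.

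If $p=0$, every coin comes up 1. By Proposition \ref{pr:steps}, an honest answer does not increase $X_t$ and a corrupted one at most doubles it. The argument then applies surely, with $\delta=1$.
\end{proof}

Since $V\le(R/r)^n$ when $K$ contains a cube of half-side $r$, this proves (\ref{eq:main}). The algorithm does not use $C$, $\delta$, or $V$. We add three comments.

First, no ``big $M$'' is needed. Suppose our $R$ is too small, and $K$ is only contained in $[-R',R']^n$ with $R'>R$. Then $X_0\le2R'/R$, and the same proof applies with $X$ multiplied by $R'/R$. Up to rounding, the resulting bound exceeds that for the correct radius by just $256\,\theta^{-2}\ln(R'/R)$.

Second, suppose $p$ is unknown but we have bounds on $V$ and $C$. We can try $\theta=1,\frac12,\frac14,\dots$ in turn, each for the number of iterations in (\ref{eq:T}). The theorem applies to the first value not exceeding the true one, and the total grows by only a constant factor.

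Third, consider a feasible system of $m\ge n$ explicit inequalities, including the bounds, with no errors. Any violated inequality gives a valid cut. We obtain a solution in $O(n+\ln V)$ iterations of amortized cost $O(mn)$. This is the linear dependence on the dimension asked for in \cite{todd}, although the constants are too large to compete with pivoting at the sizes tested there.

\section{When the target is a point}\label{sec:point}

Often no oracle is available to announce success, and the cuts are valid only for a single point $y^*\in[-R,R]^n$. The matrix $B$ then supplies a stopping test.

Assume the oracle never accepts. In stage (i) it chooses $g$, possibly zero, with $g^T(y^*-y)\le0$. Stages (ii) and (iii) are as before, and all answers have $\|g\|_1\le1$. Here we must know $\delta$ and the bound $C$, so that $X$ is available. Given $0<\epsilon\le R$, we {\em ignore} an answer if
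\[
(a^TBa)^{1/2}\le\frac{\epsilon}{2X}.
\]
An ignored answer changes nothing and does not count as an iteration; we simply query the same point again. The cuts $a=-e_N$ are never ignored.

\begin{theorem}\label{th:point}
With probability at least $1-\delta$, however long the process runs, every ignored answer satisfies $|g^T(y-y^*)|\le\epsilon$, and fewer than $T(V)$ answers are not ignored, where $V:=(NR/(2\epsilon))^n$.
\end{theorem}

\begin{proof}
Put $z^*:=(y^*,1)$. Whether an answer is ignored does not depend on its sign. So the proof of Proposition \ref{pr:mart} applies to $z^*$, with an ignored answer treated as a time step having $c=0$. As before, with probability at least $1-\delta$ the coins are typical and $\Phi(z^*)\le X$ at all times. Assume this. By Proposition \ref{pr:steps}(a), an ignored answer has
\[
|g^T(y-y^*)|=|a^Tz^*|\le2(a^TBa)^{1/2}\,\Phi(z^*)\le\epsilon .
\]

For each vector $c$ that is used, the first $n$ components have 1-norm at most $X/(2\epsilon)$. The same is true of the columns of $F_0$, since $\epsilon\le R$ and $X\ge4$. Stored vectors are only ever scaled down, so it is true of the columns of every frame $F$. Hence, if $\|y-y^*\|_\infty\le2\epsilon/N$,
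\[
\|F^T(y,1)\|_1\le\|F^Tz^*\|_1+N\cdot\frac X{2\epsilon}\cdot\frac{2\epsilon}N\le2X .
\]
These points form a cube of volume $(2R)^n/V$. By Lemma \ref{lm:vol}, $T(V)$ iterations are never completed.
\end{proof}

For a first application, take $C=0$. Let $\varphi$ be convex on $\R^n$, with a minimizer $y^*$ in the box and all subgradients of 1-norm at most 1. Suppose we see only subgradients, each with its sign wrong with conditional probability up to $p$, and no function values. We stop at the first ignored answer. With probability $1-\delta$ this takes $O(n\theta^{-2}\ln(2nR/(\epsilon\delta)))$ queries, and then
\[
\varphi(y)-\varphi(y^*)\le|g^T(y-y^*)|\le\epsilon .
\]

For a second, let equations $g_k^Ty=u_k$ arrive one at a time, with $\|g_k\|_1\le1$ and the $g_k$ chosen by an adversary. Given $g_k$ and the past, suppose $u_k=g_k^Ty^*$ with probability at least $1-p$, and that otherwise $u_k$ is arbitrary. We use the answer $g_k$ if the current point has $g_k^Ty\ge u_k$, and $-g_k$ if not. This is reversed only when $u_k$ is wrong. So with probability $1-\delta$, the current point predicts the correct right-hand side to within $\epsilon$ for all but $O(n\theta^{-2}\ln(2nR/(\epsilon\delta)))$ of the equations. No assumption on the conditioning of the system is involved.

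\section{Lower bounds}\label{sec:lower}

We return to the oracle of Section \ref{sec:rep}, and allow any randomized algorithm with unlimited computation. Some condition on $R/r$ is necessary, since exhaustive search over a grid is unaffected by reversals.

We use the standard fact that, for probability measures $P$ and $Q$ and any event $G$, the relative entropy satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(P\,\|\,Q)\ge P(G)\ln\frac1{Q(G)}-\ln2 .
\end{equation}
It follows by applying the data-processing inequality to the indicator of $G$.

\begin{theorem}\label{th:lower}
Let $0<\delta\le1/4$. Suppose that, for every axis-parallel cube $K\subseteq[-R,R]^n$ of half-side $r$ and every oracle satisfying (i)--(iii), an algorithm has one of its first $T$ queries accepted with probability at least $1-\delta$. If $R/r\ge(10nT)^4$, then
\begin{itemize}
\item[(a)] $T\ge n\ln(R/r)/(10\,\theta^2)$;
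\item[(b)] $T\ge n(C+1)/(16\,\theta)$; and
\item[(c)] $T\ge n\ln(1/(4\delta))/(18\,\theta^2)$, provided $p\ge1/4$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), choose the center $y^*$ of $K$ uniformly from $[-R/2,R/2]^n$. Consider a fictitious oracle that never accepts. At a query $y$ it draws $g$ uniformly from $[-1,1]^n$, orients it so that $g^T(y^*-y)\le0$, and reverses it with probability $p$. If $|g^T(y^*-y)|>rn$, then $y\notin K$ and the oriented vector is valid. A legitimate oracle can therefore imitate the fictitious one until this inequality first fails, and no query is accepted before then.

Let $\sigma:=(rR)^{1/2}$, and let $G$ be the event that one of the $T$ queries in the fictitious run has $\|y-y^*\|_\infty\le\sigma$. At a query that is farther away, the inequality fails with probability at most $rn/\sigma$. To see this, condition on all components of the drawn vector except one at which $|y_i-y_i^*|$ is largest. Hence
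\[
\Pr(G)\ge3/4-Trn/\sigma\ge0.74 .
\]

Let the transcript consist of the algorithm's random choices, the vectors drawn, and the signs delivered. Let $P$ be the joint law of $y^*$ and the transcript, and $Q$ the product of the marginals. Only the signs carry information on $y^*$. Each passes through a binary symmetric channel, whose capacity is $\ln2+p\ln p+(1-p)\ln(1-p)\le\theta^2$. So $\mathrm{KL}(P\,\|\,Q)\le\theta^2T$. Also
\[
Q(G)\le T(2\sigma/R)^n\le(r/R)^{n/4},
\]
because $(R/r)^{1/4}\ge2T$. Now (\ref{eq:kl}) gives $\theta^2T\ge0.185\,n\ln(R/r)-\ln2$, and (a) follows since $\ln(R/r)>9$.

For (b) and (c) we use the cubes
\[
K_{j,\tau}:=\{y:|y_j-\tau|\le r,\ -2r\le y_i\le0\mbox{ for }i\ne j\},
\]
with $1\le j\le n$ and $R/4\le\tau\le3R/4$. If a query $y$ has a nonnegative component, let $i$ be the first index of a largest one, say that $y$ {\em tests} $i$, and put $g(y):=e_i$. Otherwise put $g(y):=-e$. The {\em null} oracle never accepts, and returns $g(y)$ reversed with probability $p$. Let $P$ now be the law of the first $T$ queries and answers against it.

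The vector $-e$, when used, is valid for every one of our cubes, since their points have $e^Ty'\ge R/4-2nr\ge0$. The vector $e_i$ is valid for $K_{j,\tau}$ if $i\ne j$, and also if $i=j$ and $y_j>\tau+r$. If $y$ tests $j$ and $y_j<\tau-r$, then $-e_j$ is valid instead; we call such a query {\em critical}.

Let $G$ now be the event that at most $4T/n$ queries test $j$ and that no query has $|y_j-\tau|\le r$. On $G$, no query lies in $K_{j,\tau}$. If $j$ and $\tau$ are chosen uniformly and independently of the null run, the first requirement fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $4Tr/R\le1/4$. So we can fix $j$ and $\tau$ with $P(G)\ge1/2$. We take $K=K_{j,\tau}$.

Consider the oracle that chooses $-e_j$ at critical queries and $g(y)$ at the others, and reverses with probability $p$. As soon as a query violates $G$, it switches to any legitimate behavior. Until then it differs from the null oracle only at critical queries, where it delivers $e_j$ with probability $p$ rather than $1-p$.

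For (b), let this oracle corrupt an honest answer $-e_j$ at a critical query into $e_j$ with probability $\theta/(1-p)$. It then delivers $e_j$ with probability $p+\theta=1-p$. So it reproduces the null run until $G$ is violated or a $(C+1)$st corruption is called for, after which it corrupts no more. Each critical query calls for a corruption with probability $\theta$, and at most $4T/n$ of them occur before $G$ is violated. By Markov's inequality the algorithm fails with probability at least
\[
\frac12-\frac{4\theta T}{n(C+1)} .
\]
This is at most $1/4$, which gives (b).

For (c) we use no corruptions. Let $Q$ be the law obtained from $P$ by answering the first $\lfloor4T/n\rfloor$ critical queries with $e_j$ with probability $p$. Then $Q(G)$ is the probability of $G$ against our legitimate oracle, so $Q(G)\le\delta$. By the chain rule, and since $\theta\le1/2$,
\[
\mathrm{KL}(P\,\|\,Q)\le\frac{4T}n\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{9\,\theta^2T}n .
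\]
Now (\ref{eq:kl}) gives $9\theta^2T/n\ge\frac12\ln(1/\delta)-\ln2$, which is (c).
\end{proof}

Let $V=(R/r)^n$, and suppose $R/r\ge(10nT(V))^4$. Since $T(V)$ grows only logarithmically with $R/r$, this holds once $R/r$ exceeds a fixed polynomial in $n$, $1/\theta$, $C$, and $\ln(1/\delta)$. For $\delta\le1/4$, Theorems \ref{th:main} and \ref{th:lower} then agree to within an absolute constant factor when $p\ge1/4$, and to within a factor depending only on $\delta$ for all $p$. The proof of (b) and (c) also shows why confidence and corruption are paid for $n$ times over: there are $n$ places where the target may be hiding, and a query tests only one of them.

We have not tried to optimize the constants or tested the method computationally, and we have not treated rounding errors or certificates of infeasibility. The results do show that decrease steps can provide more than a constant-factor saving. When they are used to keep the penalty (\ref{eq:phi}) nonnegative, rather than to reduce the volume, they allow a method with the arithmetic of the ellipsoid method to reach the information bound while almost half of its cuts are wrong.

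\end{document}
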